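\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\med}{\operatorname{med}}
\newcommand{\ind}{\mathbf{1}}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill$\Box$\medskip}

\title{A Short Proof of the Local Bahadur Optimality of Two Exponentiality Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Milo\v sevi\'c described locally Bahadur optimal alternatives for two tests of exponentiality, one of integral type and one of Kolmogorov type. Her proofs rest on large deviation theorems for $U$-statistics, which are obtained by solving a nonlinear Euler--Lagrange equation in a Banach space. We prove both of her theorems by a single argument, in which two elementary inequalities replace that analysis. The only large deviation result we quote is the classical theorem of Sanov. The argument also gives the existence of the exact slopes and the formulas for the local efficiencies.
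\end{abstract}
keywords: \texttt{exponentiality tests, exact slope, local optimality,\\ Pinsker's inequality, $V$-statistics}

\section{Introduction}

Many goodness-of-fit tests for the exponential law $\mathcal E(\lambda)$ are built from a characterization. Two functions of the sample are equally distributed only under exponentiality, and the test compares their empirical distribution functions. Bahadur efficiencies of such tests can be found in \cite{JMNOV}, \cite{Volkova} and the survey \cite{survey}.

Obradovi\'c \cite{Obr} showed that, among the laws on $[0,\infty)$ whose density has a Maclaurin expansion, the exponential ones are characterized by the following property.

\medskip
\noindent\textit{For independent $X_1,\dots,X_4$ with the given law,}
\begin{equation}\label{char}
X_1+\med(X_2,X_3,X_4)\overset{d}{=}\max(X_2,X_3,X_4).
\end{equation}
We need only the easy direction. For $\mathcal E(\lambda)$, by lack of memory, the gap between the maximum and the median has law $\mathcal E(\lambda)$ and is independent of the median.

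For a law $Q$ on $[0,\infty)$ put
\[
H_Q(t)=Q^4\{\max(x_2,x_3,x_4)<t\},\qquad
G_Q(t)=Q^4\{x_1+\med(x_2,x_3,x_4)<t\}.
\]
Let $F_n$ be the empirical measure of an i.i.d.\ sample of size $n$. The tests of Milo\v sevi\'c \cite{Mil} reject exponentiality for large values of the scale-free statistics
\[
I_n=\int(H_{F_n}-G_{F_n})\,dF_n,\qquad
K_n=\sup_{t\ge0}|H_{F_n}(t)-G_{F_n}(t)|.
\]
The two theorems of that paper (Theorems 2.5 and 3.5) exhibit, for each test, alternatives against which its local Bahadur efficiency equals one.

The hard part of these theorems is the large deviation rate under the null hypothesis. Sanov's theorem describes it only as the value of a non-convex extremal problem. One has to show that this value is continuous in the threshold, and to find its leading term. In \cite{Mil}, as in the other work on such tests known to us, these facts are taken from Nikitin and Ponikarov \cite{NP} for the integral statistic and from Nikitin \cite{Nik10} for the supremum. These authors construct the minimizer as a power series, using the implicit function theorem for analytic operators. For the supremum this is done uniformly in $t$, and is combined with an exponential inequality for $U$-statistics and a partition of the parameter set. Lam \cite{Lam} expands the closely related maximum of a single kernel over a small Kullback--Leibler ball. He also constructs the optimizer, by a contraction argument.

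We do not look for the minimizer. A weighted Pinsker inequality gives the leading term of the rate, and mixing a competitor with an explicit law gives its continuity. The individual tools are classical. The passage from Sanov's theorem to functionals with a continuous rate is as in \cite{GOR}. The pointwise bound \eqref{kemp} comes from Kemperman's proof of Pinsker's inequality \cite{Kem}, and weighted Pinsker inequalities are studied in \cite{BV}. The closing use of the Cauchy--Schwarz inequality is that of \cite[Chapter 6]{Nik95} and \cite{Mil}.

Section 2 contains the proof for $I_n$, with the lemmas stated so that they also cover suprema. Section 3 applies them to $K_n$.

\section{Integral-type Statistic $I_n$}

Let $P=\mathcal E(1)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P)$, and $\|\nu\|_1$ for the total mass of $|\nu|$, where $\nu$ is a signed measure. With a bounded Borel kernel $\Phi(x_1,\dots,x_5)$, not necessarily symmetric, we associate
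\[
A_\Phi(Q)=\int\Phi\,dQ^5,\qquad
\varphi(s)=\sum_{i=1}^5E_P\big(\Phi(X_1,\dots,X_5)\mid X_i=s\big).
\]
Both statistics have the form
\[
T_n=T(F_n),\qquad T(Q)=\sup_{\Phi\in\mathcal F}A_\Phi(Q),
\]
where the family of kernels $\mathcal F$ has the following properties.
\begin{itemize}
\item[(A)] $|\Phi|\le1$ and $A_\Phi(\mathcal E(\lambda))=0$ for all $\Phi\in\mathcal F$ and $\lambda>0$.
\item[(B)] The maximum $\sigma=\max_{\Phi\in\mathcal F}\|\varphi\|$ exists and is positive.
\item[(C)] If $Q$ has a density, the supremum defining $T(Q)$ is attained, and $T$ is weakly continuous at $Q$.
\end{itemize}
Note that (A) implies $|\varphi|\le5$ and $\int\varphi\,dP=0$.

For $I_n$ the family consists of the single kernel
\[
\Psi=\ind\{\max(x_2,x_3,x_4)<x_5\}-\ind\{x_1+\med(x_2,x_3,x_4)<x_5\}.
\]
Property (A) follows from \eqref{char}. Property (C) holds because $Q_j\Rightarrow Q$ implies $Q_j^5\Rightarrow Q^5$, and the discontinuities of $\Psi$ lie in finitely many hyperplanes.

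To find $\varphi$, let $z=e^{-s}$ and let $U,U'$ be independent and uniform on $[0,1]$. The term $i=5$ vanishes by \eqref{char}, and the term $i=1$ is $\frac14-\frac z2$. Each of the other three terms is
\[
E\min(z,U,U')-\tfrac12E\med(z,U,U')
=\big(z-z^2+\tfrac13z^3\big)-\tfrac12\big(\tfrac13+z^2-\tfrac23z^3\big).
\]
Hence $\varphi=5\psi$, where
\[
\psi(s)=-\frac1{20}+\frac12e^{-s}-\frac9{10}e^{-2s}+\frac25e^{-3s}
\]
is the projection found in \cite{Mil}. So (B) holds, with $\sigma^2=29/1680$.

\subsection{Local Bahadur efficiency}

We recall the definitions (see \cite{Bah}, \cite{Nik95}). Since the statistics are scale-free, the null law may be taken to be $P$. Put $p_n(\epsilon)=P^n\{T_n\ge\epsilon\}$. The exact slope at an alternative $Q_\theta$ is the almost sure limit $c_T(\theta)$ of $-2n^{-1}\ln p_n(T_n)$.

Suppose that $T_n\to b(\theta)$ almost surely under $Q_\theta$, and that $n^{-1}\ln p_n\to-f$ in a neighbourhood of $b(\theta)$, with $f$ continuous. Since each $p_n$ is monotone, the exact slope then exists and
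\begin{equation}\label{slope}
c_T(\theta)=2f(b(\theta)).
\end{equation}
The local efficiency is
\[
e^B(T)=\lim_{\theta\downarrow0}\frac{c_T(\theta)}{2K(\theta)},
\qquad\text{where}\quad
K(\theta)=\inf_{\lambda>0}\int\ln\frac{dQ_\theta}{d\mathcal E(\lambda)}\,dQ_\theta,
\]
and the alternatives $Q_\theta$ are locally optimal if $e^B(T)=1$.

Let $\ell(q)=q\ln q-q+1$. The Kullback--Leibler information of $Q$ with respect to $P$ is the convex functional $J(Q)=\int\ell(dQ/dP)\,dP$, with $J(Q)=\infty$ if $Q$ has no density. We use Sanov's theorem in the following form \cite[Theorem 6.2.10]{DZ}.

\medskip
\noindent\textit{For every Borel set $\Gamma$ of laws on $[0,\infty)$, with interior $\Gamma^\circ$ and closure $\overline\Gamma$ in the weak topology, all limit points of $n^{-1}\ln P^n\{F_n\in\Gamma\}$ lie between $-\inf_{\Gamma^\circ}J$ and $-\inf_{\overline\Gamma}J$.}
\medskip

In the three lemmas below, $\mathcal F$ is any family satisfying (A)--(C). The first contains the two inequalities on which the proof rests.

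\begin{lemma}\label{ineq}
For $\Phi\in\mathcal F$ and any laws $Q,R$,
\begin{equation}\label{lin}
\Big|A_\Phi(R)-A_\Phi(Q)-\int\varphi\,d(R-Q)\Big|
\le10\,\|R-Q\|_1\big(\|Q-P\|_1+\|R-P\|_1\big).
\end{equation}
If $\rho=\sqrt{2J(Q)}\le1$, then $\|Q-P\|_1\le\rho$ and
\begin{equation}\label{ent}
A_\Phi(Q)\le\rho\|\varphi\|+13\rho^{3/2}.
\end{equation}
\end{lemma}

\begin{proof}
Integrate $\Phi$ against the identity
\[
R^5-Q^5=\sum_{i=1}^5R^{i-1}\times(R-Q)\times Q^{5-i}.
\]
In the $i$-th term replace the four factors other than $R-Q$ by $P$, one at a time. This changes the integral by at most
\[
\|R-Q\|_1\big((i-1)\|R-P\|_1+(5-i)\|Q-P\|_1\big).
\]
The new integrals add up to $\int\varphi\,d(R-Q)$, which proves \eqref{lin}.

For $q\ge0$ we have
\begin{equation}\label{kemp}
3(q-1)^2\le2(q+2)\ell(q).
\end{equation}
Indeed, the right side minus the left side vanishes together with its derivative at $q=1$, and its second derivative is $4(\ln q+1/q-1)\ge0$. Take $q=dQ/dP$. By \eqref{kemp} and the Cauchy--Schwarz inequality, every bounded $v$ satisfies
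\begin{equation}\label{pinsker}
\int|v|\,|q-1|\,dP\le\rho\Big(\int v^2\,\frac{q+2}3\,dP\Big)^{1/2}.
\end{equation}
The choice $v=1$ gives $\|Q-P\|_1\le\rho$. The choice $v=\varphi$ then gives
\[
\int\varphi\,d(Q-P)\le\rho\big(\|\varphi\|^2+\tfrac{25}3\rho\big)^{1/2}
\le\rho\|\varphi\|+3\rho^{3/2}.
\]
By \eqref{lin}, the left side differs from $A_\Phi(Q)$ by at most $10\rho^2$, and \eqref{ent} follows.
\end{proof}

\begin{lemma}\label{ld}
Let $f(\epsilon)=\inf\{J(Q):T(Q)\ge\epsilon\}$. Then
\[
f(\epsilon)=\frac{\epsilon^2}{2\sigma^2}+o(\epsilon^2),\qquad\epsilon\downarrow0.
\]
On some interval $(0,\epsilon_0)$ the function $f$ is continuous and $n^{-1}\ln p_n(\epsilon)\to-f(\epsilon)$.
\end{lemma}

\begin{proof}
\emph{The leading term.} Take a kernel with $\|\varphi\|=\sigma$, and let $dQ=(1+a\varphi)\,dP$ with small $a>0$. By \eqref{lin}, $T(Q)\ge a\sigma^2(1-10a)$. Since $2\ell(1+z)\sim z^2$ as $z\to0$ and $\varphi$ is bounded, $2J(Q)\sim a^2\sigma^2$. Choosing $a\sim\epsilon/\sigma^2$ with $a\sigma^2(1-10a)=\epsilon$, we get $2f(\epsilon)\le(1+o(1))\epsilon^2/\sigma^2$.

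For small $\epsilon$ the infimum defining $f(\epsilon)$ may therefore be restricted to the laws $Q$ with
\begin{equation}\label{comp}
T(Q)\ge\epsilon,\qquad\rho=\sqrt{2J(Q)}\le2\epsilon/\sigma.
\end{equation}
For such a $Q$ choose $\Phi$ with $A_\Phi(Q)=T(Q)$. By \eqref{ent},
\begin{equation}\label{key}
\rho\|\varphi\|\ge\epsilon-13(2\epsilon/\sigma)^{3/2}.
\end{equation}
As $\|\varphi\|\le\sigma$, this gives $2f(\epsilon)\ge(1-o(1))\epsilon^2/\sigma^2$.

\emph{Continuity.} Keep the same $Q$ and $\Phi$. By \eqref{comp} and \eqref{key}, $\|\varphi\|\ge\sigma/3$ when $\epsilon$ is small. Define laws $R$ and $Q_s$, $0<s<1$, by
\[
dR=(1+\varphi/5)\,dP,\qquad Q_s=(1-s)Q+sR.
\]
Since $J(R)\le\ln2$, convexity gives $J(Q_s)\le J(Q)+s$. We also have
\[
\int\varphi\,d(R-Q)\ge\frac{\|\varphi\|^2}5-5\rho,\qquad
\|Q_s-Q\|_1\le2s,\qquad\|Q_s-P\|_1\le\rho+2s.
\]
Hence, by \eqref{lin},
\[
T(Q_s)\ge A_\Phi(Q_s)\ge\epsilon+s\Big(\frac{\sigma^2}{45}-45\rho-40s\Big)
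\ge\epsilon+\frac{\sigma^2s}{50},
\]
provided that $\epsilon$ and $s$ are smaller than some $\epsilon_0$ which does not depend on $Q$. Taking the infimum over $Q$ in \eqref{comp}, we obtain
\[
f(\epsilon)\le f(\epsilon+\sigma^2s/50)\le f(\epsilon)+s,\qquad0<\epsilon,s<\epsilon_0.
\]
So $f$ is continuous on $(0,\epsilon_0)$.

\emph{The limit.} Let $\Gamma=\{T\ge\epsilon\}$ and let $J(Q)<\infty$. By (C), $Q\in\overline\Gamma$ implies $T(Q)\ge\epsilon$, and $T(Q)>\epsilon$ implies $Q\in\Gamma^\circ$. Sanov's theorem thus places all limit points of $n^{-1}\ln p_n(\epsilon)$ between $-f(\epsilon+\delta)$ and $-f(\epsilon)$, for every $\delta>0$. Now let $\delta\downarrow0$.
\end{proof}

Next we turn to the alternatives. Write the density of $Q_\theta$, $\theta>0$, as
\[
g(x;\theta)=e^{-x}\big(1+\theta u_\theta(x)\big).
\]
We call the family \emph{regular with score $u$} if $u_\theta\to u$ in $L^2(P)$ as $\theta\downarrow0$. In the notation of \cite{Mil}, $u(x)=e^xh(x)$ with $h(x)=g'_\theta(x;0)$. The function $x-1$ has norm one, so the part of $u$ orthogonal to it is
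\[
u^\perp=u-\langle u,x-1\rangle(x-1).
\]
The expansions in the next lemma are known (see \cite{Mil} for $b$ and \cite{NT} for $K$). We derive them without using the form of the kernels.

\begin{lemma}\label{alt}
For every $\Phi\in\mathcal F$ we have $\langle\varphi,x-1\rangle=0$. Under a regular family with score $u$, $T_n\to b(\theta)=T(Q_\theta)$ almost surely, and
\[
b(\theta)=\theta\sup_{\Phi\in\mathcal F}\langle\varphi,u^\perp\rangle+o(\theta),\qquad
2K(\theta)=\theta^2\|u^\perp\|^2+o(\theta^2).
\]
\end{lemma}

\begin{proof}
Almost surely $F_n\Rightarrow Q_\theta$, so $T_n\to T(Q_\theta)$ by (C). By \eqref{lin},
\begin{equation}\label{bexp}
\big|A_\Phi(Q_\theta)-\theta\langle\varphi,u\rangle\big|
\le5\theta\int|u_\theta-u|\,dP+10\theta^2\Big(\int|u_\theta|\,dP\Big)^2=o(\theta)
\end{equation}
uniformly in $\Phi$. The family $\mathcal E(1+\theta)$ is regular with score $1-x$, because for it $u_\theta\to1-x$ pointwise and $|u_\theta|\le1+x$. Since $A_\Phi$ vanishes on this family, \eqref{bexp} gives $\langle\varphi,x-1\rangle=0$. Thus $\langle\varphi,u\rangle=\langle\varphi,u^\perp\rangle$ for every $u$, and \eqref{bexp} yields the expansion of $b$.

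Write $2\ell(1+z)=z^2r(z)$, where $r$ is bounded and continuous on $[-1,\infty)$ and $r(0)=1$. Since $u_\theta^2\to u^2$ in $L^1(P)$ and $r(\theta u_\theta)\to1$ boundedly in probability,
\[
2J(Q_\theta)=\theta^2\int u_\theta^2\,r(\theta u_\theta)\,dP=\theta^2\|u\|^2+o(\theta^2).
\]
The mean of $Q_\theta$ is $\mu=1+\theta\langle u,x-1\rangle+o(\theta)$. The quantity minimized in $K(\theta)$ equals $J(Q_\theta)-\ln\lambda+(\lambda-1)\mu$, which is smallest at $\lambda=1/\mu$. Therefore
\[
2K(\theta)=2J(Q_\theta)-2(\mu-1-\ln\mu)
=\theta^2\big(\|u\|^2-\langle u,x-1\rangle^2\big)+o(\theta^2),
\]
and the last bracket is $\|u^\perp\|^2$.
\end{proof}

Suppose that $\sup_\Phi\langle\varphi,u\rangle>0$. Then $u^\perp\ne0$, and $0<b(\theta)<\epsilon_0$ for small $\theta$. By \eqref{slope} and Lemmas \ref{ld} and \ref{alt}, the exact slope exists for these $\theta$, and
\begin{equation}\label{eff}
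e^B(T)=\bigg(\sup_{\Phi\in\mathcal F}\frac{\langle\varphi,u^\perp\rangle}{\sigma\,\|u^\perp\|}\bigg)^2.
\end{equation}

\noindent\textbf{Remark.} In \cite{Mil} regularity is formulated differently: $u_\theta\to u\in L^2(P)$ pointwise, and differentiation in $\theta$ under the integral sign is assumed throughout. Lemma \ref{alt}, and with it both theorems below, holds in that setting too. The expansions of $J(Q_\theta)$ and $\mu$ are then obtained by differentiating. Inequality \eqref{pinsker} with $v=\ind_B$ gives $\limsup_{\theta\downarrow0}\int_B|u_\theta|\,dP\le\|u\|\sqrt{P(B)}$ for every Borel set $B$. So, by Egorov's theorem, $u_\theta\to u$ in $L^1(P)$, which is all that \eqref{bexp} needs.

\begin{example}
The Makeham densities $(1+\theta(1-e^{-x}))\exp(-x-\theta(e^{-x}-1+x))$ satisfy $|u_\theta|\le1+x$ and form a regular family with score $u=2-2e^{-x}-x$. Here $\langle5\psi,u\rangle=1/30$ and $\|u^\perp\|^2=1/12$. Formula \eqref{eff} gives $e^B(I)=112/145\approx0.772$, the value tabulated in \cite{Mil}.
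\end{example}

\subsection{Locally optimal alternatives}

The alternatives in \cite{Mil} have the form $e^{-x}(1+\theta u(x))$, where $u$ is the sum of a bounded centered function and $D(x-1)$. For $D\ge0$ and small $\theta$ these are densities, and $u_\theta=u$.

For $D<0$ the expression is negative for large $x$, so we read it as its positive part, normalized to integrate to one. This family is also regular with score $u$. Indeed,
\[
(1+\theta u)_+=1+\theta(u+v_\theta),\qquad0\le v_\theta\le|u|\,\ind\{\theta u<-1\},
\]
so $\|v_\theta\|\to0$ and the normalizing constant is $1+o(\theta)$. The theorems apply equally to any other regular family with the same score.

\begin{theorem}\label{thI}
For every $C>0$ and $D\in\mathbb R$, the alternatives
\[
g(x;\theta)=e^{-x}+\theta e^{-x}\big(C\psi(x)+D(x-1)\big),\qquad x\ge0,
\]
are locally optimal for $I_n$. More generally, for a regular family whose score satisfies $\langle\psi,u\rangle>0$, the exact slope exists for small $\theta$ and
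\[
e^B(I)=\frac{\langle\psi,u^\perp\rangle^2}{\|\psi\|^2\,\|u^\perp\|^2}.
\]
This equals one if and only if $u=C\psi+D(x-1)$ for some $C>0$ and $D\in\mathbb R$.
\end{theorem}

\begin{proof}
The formula is \eqref{eff} with $\varphi=5\psi$. By the Cauchy--Schwarz inequality it equals one exactly when $u^\perp=C\psi$, and $\langle\psi,u\rangle>0$ forces $C>0$. Since $\psi$ is orthogonal to $x-1$, this means that $u=C\psi+D(x-1)$ for some $D$. The displayed alternatives are regular with this score, and for them $\langle\psi,u\rangle=C\|\psi\|^2>0$.
\end{proof}

\section{Kolmogorov-type Statistic $K_n$}

The statistic $K_n$ corresponds to the family $\mathcal F=\{\pm\Xi_t:t\ge0\}$, where
\[
\Xi_t=\ind\{\max(x_2,x_3,x_4)<t\}-\ind\{x_1+\med(x_2,x_3,x_4)<t\}
\]
is regarded as a function of five variables. We denote its function $\varphi$ by $4\xi_t$, so that $\xi_t(s)$ is the projection $\xi(s,t)$ of \cite{Mil}. The purpose of the following calculation is to locate the point at which $\|\xi_t\|$ is largest.

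Let $F(z)=1-e^{-z}$. Under $P$ the median of three observations has distribution function $M=3F^2-2F^3$, and the event $\med(s,X_3,X_4)<z$ has probability $F^2(z)+2F(z)e^{-z}\ind\{s<z\}$. Hence
\begin{align*}
4\xi_t(s)={}&F^3(t)-3\int_0^te^{z-t}F^2(z)\,dz\\
&+\ind\{s<t\}\Big(3F^2(t)-M(t-s)-6e^{-t}\int_s^tF(z)\,dz\Big).
\end{align*}
With $y=e^{-t}$ this reads
\[
4\xi_t(s)=\begin{cases}
-9y+3y^2-y^3+6y(s+e^{-s})+3y^2e^{2s}-2y^3e^{3s},&s<t,\\
-2+(6t-3)y+6y^2-y^3,&s\ge t.
\end{cases}
\]
Squaring and integrating term by term gives\footnote{The function $\sigma_K^2(t)$ of \cite{Mil} is $V(t)/16$. The expression printed in the arXiv version has the opposite sign and lacks the term in $te^{-3t}$. The maximum $0.017$ and the point $1.892$ reported there agree with the formula given here.}
\[
V(t)=\|4\xi_t\|^2=\tfrac{24}5y-33y^2+(18+36t)y^3+6y^4+6y^5-\tfrac95y^6.
\]
The non-negative function $V$ vanishes at $0$ and at $\infty$, and is not identically zero. So it has a positive maximum at some $t_0>0$.

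This point is unique. The derivative $V'$ is a linear combination of the seven functions $e^{-t},\dots,e^{-6t},te^{-3t}$, so by repeated use of Rolle's theorem it has at most six real zeros, counted with multiplicity. Its signs near $-\infty$ and $+\infty$ are opposite, so it has at most five. The first formula for $\xi_t$ shows that $V(t)=O(t^5)$ as $t\downarrow0$, so four of the zeros are at the origin. Thus $t_0$ is the only positive zero. Since $V'(1.8915)>0>V'(1.8925)$, we have $t_0=1.892$ to three decimals.

\subsection{Local Bahadur efficiency}

No new large deviation argument is needed for $K_n$. It is enough to check the three properties.

\begin{lemma}\label{check}
The family $\{\pm\Xi_t:t\ge0\}$ satisfies (A)--(C), with $\sigma=4\|\xi_{t_0}\|$.
\end{lemma}

\begin{proof}
Property (A) follows from \eqref{char}, and (B) has just been shown. Let $Q$ have a density. Then $H_Q$ and $G_Q$ are continuous distribution functions. So $A_{\Xi_t}(Q)=H_Q(t)-G_Q(t)$ is continuous in $t$ and vanishes at infinity, and its absolute value attains its supremum. If $Q_j\Rightarrow Q$, then $H_{Q_j}\to H_Q$ and $G_{Q_j}\to G_Q$ pointwise, by the continuous mapping theorem. Convergence of distribution functions to a continuous one is uniform, and therefore $T(Q_j)\to T(Q)$.
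\end{proof}

\subsection{Locally optimal alternatives}

We keep the convention of Section 2.2 for $D<0$.

\begin{theorem}\label{thK}
Let $t_0\approx1.892$ be the maximum point of $V$. For every $C\ne0$ and $D\in\mathbb R$, the alternatives
\[
g(x;\theta)=e^{-x}+\theta e^{-x}\big(C\xi_{t_0}(x)+D(x-1)\big),\qquad x\ge0,
\]
are locally optimal for $K_n$. More generally, for a regular family whose score satisfies $\langle\xi_t,u\rangle\ne0$ for some $t$, the exact slope exists for small $\theta$ and
\[
e^B(K)=\sup_{t\ge0}\frac{\langle\xi_t,u^\perp\rangle^2}{\|\xi_{t_0}\|^2\,\|u^\perp\|^2}.
\]
This equals one if and only if $u=C\xi_{t_0}+D(x-1)$ for some $C\ne0$ and $D\in\mathbb R$.
\end{theorem}

\begin{proof}
By Lemma \ref{check}, the formula is a case of \eqref{eff}. The map $t\mapsto\xi_t$ is continuous into $L^2(P)$ by bounded convergence, and $\|\xi_t\|\to0$ as $t\to\infty$. So the supremum is attained at some $t_1$, and
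\[
|\langle\xi_{t_1},u^\perp\rangle|\le\|\xi_{t_1}\|\,\|u^\perp\|\le\|\xi_{t_0}\|\,\|u^\perp\|.
\]
If $e^B(K)=1$, both inequalities are equalities, so $t_1=t_0$ and $u^\perp=C\xi_{t_0}$ with $C\ne0$. Conversely, for such $u^\perp$ the value one is reached at $t=t_0$. Since $\xi_{t_0}$ is orthogonal to $x-1$, the condition means that $u=C\xi_{t_0}+D(x-1)$ for some $D$. The displayed alternatives are regular with this score, and for them $\langle\xi_{t_0},u\rangle=C\|\xi_{t_0}\|^2\ne0$.
\end{proof}

\section{Conclusion}

Theorems \ref{thI} and \ref{thK} contain Theorems 2.5 and 3.5 of \cite{Mil}. Their proof needs no Euler--Lagrange equation, no analytic operators and no limit theory of $U$-statistics. The constants in Lemma \ref{ineq} do not depend on the kernel, which is why one argument serves both the integral and the supremum. The method of \cite{NP} gives more information about the rate of a single kernel, namely a convergent power series. We do not recover that series, but local efficiency and local optimality depend only on the continuity and the leading term proved in Lemma \ref{ld}.

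\end{document}
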